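\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}

\title{The reflection term of the rough Bessel process as $H\uparrow 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reflection term $R^H$ of the Bessel process driven by fractional Brownian motion as $H\uparrow 1/2$, with the other parameters fixed. Let $\delta=1/H-2$ and let $1+\nu$ be the dimension of the limiting Bessel process. For $0<\nu<1$, we prove that $R^H$, divided by a deterministic factor $e^{-(\nu+o(1))/\delta}$, converges to the local time of the limit at zero. For $\nu\ge1$, the probability of reaching zero in a fixed time is $e^{-(\nu-1-\log\nu+o(1))/\delta}$. For every $\nu>0$, conditionally on reaching zero before a fixed level above the starting point, the reflection accumulated before that level is asymptotically exponential.
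\end{abstract}

\section{Introduction}

For $x_0,a,\sigma>0$ and a Brownian motion $W$, the equation
\begin{equation}\label{eq:Z}
 Z(t)=x_0+a\int_0^t\frac{ds}{Z(s)}+\sigma W(t)
\end{equation}
has a unique nonnegative strong solution \cite{Cherny}, and $Z/\sigma$ is the Bessel process of dimension $1+\nu$, where $\nu:=2a/\sigma^2$. Its behavior at the origin is classical \cite[Chapter XI]{RY}. If $\nu\ge1$, it never reaches zero. If $\nu<1$, it keeps returning to zero and has a nontrivial local time $\ell$ there. In neither case does \eqref{eq:Z} need a boundary term.

The same is true if $W$ is replaced with a fractional Brownian motion $B^H$ with $H>1/2$, since the solution then stays positive \cite{HNS}. For $H<1/2$, the \emph{rough Bessel process} $X^H$ was constructed in \cite{MYT19} as a limit of solutions to regularized equations. It was studied further in \cite{MR,MYT23}, and it satisfies
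\begin{equation}\label{eq:X}
 X^H(t)=x_0+a\int_0^t\frac{ds}{X^H(s)}+\sigma B^H(t)+aR^H(t),
\end{equation}
where the \emph{reflection term} $R^H$ can grow only when $X^H=0$. Mishura and Yurchenko-Tytarenko \cite{MYT23} prove that $X^H$ is continuous and leave open whether $R^H$ vanishes identically. A similar additional term appears in the recent work \cite{ST} on a time-dependent version of the equation.

In this paper, we ask what becomes of $R^H$ when $H\uparrow1/2$ and \eqref{eq:X} turns into \eqref{eq:Z}. How fast does it disappear, and does it leave a trace in the classical model? Keep $x_0,a,\sigma$ fixed, let $\tau_y$ be the first time at which $X^H=y$, and put
\[
 \delta:=\frac1H-2,\qquad
 I:=\begin{cases}0,&\nu\le1,\\ \nu-1-\log\nu,&\nu\ge1.\end{cases}
\]
We prove three results as $H\uparrow 1/2$.
\begin{itemize}
\item For fixed $T>0$, both $\PP(\tau_0\le T)$ and $\PP(R^H(T)>0)$ have the form $\exp(-I/\delta+O(\delta^{-3/4}))$ (Theorem \ref{th:prob}). In particular, $R^H$ does not vanish identically when $H$ is close to $1/2$.
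\item For fixed $b>x_0$, conditionally on $\tau_0<\tau_b$, the ratio $R^H(\tau_b)/\kappa_H(b)$ converges in law to a standard exponential variable (Theorem \ref{th:exp}). Here $\kappa_H(b)$ is deterministic and
\[
 \delta\log\kappa_H(b)\to\begin{cases}-\nu,&\nu\le1,\\ -1-\log\nu,&\nu\ge1.\end{cases}
\]
\item If $\nu<1$, then $(X^H,R^H/\kappa_H(1))$ converges to $(Z,\ell)$, with a suitable normalization of $\ell$ (Theorem \ref{th:loc}). Thus the local time, which is absent from \eqref{eq:Z}, is the renormalized limit of the reflection terms.
\end{itemize}

The formulas come from scaling. Rescaling space by $y$ and time by $y^{1/H}$ replaces $a$ with $ay^\delta$. Near the height $e^{-s/\delta}$, the process therefore resembles a Bessel process of dimension $1+\nu e^{-s}$. On its way to zero it has to cross the potential $\Psi/\delta$, where
\begin{equation}\label{eq:Psi}
 \Psi(s):=\int_0^s(\nu e^{-u}-1)\,du=\nu(1-e^{-s})-s,\qquad \max_{s\ge0}\Psi(s)=I.
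\end{equation}
To make this rigorous, we need a substitute for the Markov property that works on more than $1/\delta$ scales at once and survives conditioning on rare events. It must also be strong enough to control $R^H$, for which we have stability only under perturbations of the noise with small variation. Proposition \ref{prop:restart} provides it. Outside an event of superexponentially small probability, the memory of $B^H$ is, at all relevant times, a small Cameron--Martin shift plus a function of negligible variation.

Perturbations around $H=1/2$ have been studied for hitting times of equations with regular coefficients \cite{RT} and, by formal expansion, for absorbed fractional Brownian motion \cite{WMR}. The reflection term is smaller than every power of $1/2-H$, so such expansions do not detect it. To our knowledge, its asymptotics have not been considered. We borrow two ideas. Writing the memory of $B^H$ as a shift of the underlying Brownian motion goes back at least to \cite{Hairer}; see also \cite{Picard}. Deriving an exponential law from approximate loss of memory is a standard argument in metastability \cite{CGOV}.

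Section \ref{sec:model} collects pathwise properties of the model, and Section \ref{sec:memory} deals with the memory of the noise. The three theorems are proved in Sections \ref{sec:prob}, \ref{sec:size} and \ref{sec:loc}. Appendix \ref{app} contains a persistence bound that is uniform in $H$.

\section{Rough Bessel processes and reflection}\label{sec:model}

For $H<1/2$, the process $X^H$ is the pointwise limit, as $\varepsilon\downarrow0$, of the solutions to
\[
 X^H_\varepsilon(t)=x_0+\int_0^t\frac{a\,ds}{\max\{X^H_\varepsilon(s),0\}+\varepsilon}+\sigma B^H(t),
\]
and $R^H$ is defined by \eqref{eq:X}. By \cite[Remark 2.3, Proposition 2.4 and Theorem 2.5]{MYT23}, almost surely $X^H$ is continuous and nonnegative, $1/X^H$ is locally integrable, and $R^H$ is continuous and locally constant on $\{X^H>0\}$. Fatou's lemma, applied on an arbitrary time interval, shows that $R^H$ is non-decreasing.

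Dividing by $\sigma$, \emph{we assume in all proofs that $\sigma=1$}, so that $\nu=2a$. We write $K^H:=aR^H$.

\begin{definition}
Let $x\ge0$, $a>0$, and let $f$ be continuous with $f(0)=0$. A pair $(X,K)$ of continuous functions solves the problem $\mathcal P(x,a,f)$ if $X\ge0$, $1/X$ is locally integrable, $K$ is non-decreasing and locally constant on $\{X>0\}$, $K(0)=0$, and
\[
 X(t)=x+a\int_0^t\frac{ds}{X(s)}+f(t)+K(t).
\]
\end{definition}

Thus $(X^H,K^H)$ solves $\mathcal P(x_0,a,B^H)$. The pair $(Z,0)$ solves $\mathcal P(x_0,a,W)$, also when $x_0=0$.

\begin{lemma}\label{lem:path}
Let $(X,K)$ and $(\widetilde X,\widetilde K)$ solve $\mathcal P(x,a,f)$ and $\mathcal P(\widetilde x,a,\widetilde f)$ on $[0,T]$.
\begin{itemize}
\item[1)] $\sup|X-\widetilde X|\le|x-\widetilde x|+2\sup|f-\widetilde f|$.
\item[2)] If $\Delta:=|x-\widetilde x|+\operatorname{var}_{[0,T]}(f-\widetilde f)$ is finite, then $|X-\widetilde X|\le\Delta$ and $|K-\widetilde K|\le2\Delta$.
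\item[3)] For $s\le t$, we have $X(t)-X(s)\ge f(t)-f(s)$ and
\[
 K(t)-K(s)\le\max_{u\in[s,t]}(f(s)-f(u)).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $D=X-\widetilde X$ and $g=f-\widetilde f$. On an interval where $D>0$, the function $K$ is constant and $1/X\le1/\widetilde X$, so $D-g$ is non-increasing. This and the symmetric statement give 1).

In 2), $D$ is continuous and of finite variation, so $d|D|=\operatorname{sgn}(D)\,dD$. Since $\operatorname{sgn}(D)\,d(K-\widetilde K)\le0$, we get
\[
 |D(t)|+a\int_0^t\Big|\frac1{X(s)}-\frac1{\widetilde X(s)}\Big|\,ds\le\Delta.
\]
Subtracting the two equations now gives the bound on $K-\widetilde K$.

The first inequality in 3) is clear. For the second, write the equation between $s$ and the last zero of $X$ in $[s,t]$. If there is no such zero, then $K(t)=K(s)$.
\end{proof}

\begin{remark}\label{rem:scale}
By 1), solutions are unique. A solution observed after a time $\theta$ solves the problem with initial value $X(\theta)$ and noise $f(\theta+\cdot)-f(\theta)$. Moreover, for $y>0$, the pair $y^{-1}(X,K)(y^{1/H}\cdot)$ solves $\mathcal P\big(x/y,\,ay^\delta,\,y^{-1}f(y^{1/H}\cdot)\big)$.
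\end{remark}

\begin{notation}
We put $\alpha:=1/2-H$, so that $\alpha\sim\delta/4$. All limits are taken as $H\uparrow1/2$, and all estimates are meant for $H$ close enough to $1/2$; in particular, $\alpha\le1/12$. Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters, but not on $H$ or on the stopping times involved. The standard normal distribution function is denoted by $\Phi$.
\end{notation}

We realize all $B^H$ on one probability space by the formula of \cite{MVN},
\begin{equation}\label{eq:MVN}
 B^H(t)=\gamma_H\int_{-\infty}^t\big((t-s)^{-\alpha}-(-s)_+^{-\alpha}\big)\,dW(s).
\end{equation}
Here $W$ is a two-sided Brownian motion with augmented filtration $(\F_t)$, and $\gamma_H=\sqrt{\Gamma(2H+1)\sin\pi H}/\Gamma(H+1/2)=1-\alpha+O(\alpha^2)$.

\begin{lemma}\label{lem:BW}
For $S\ge1$ and $u\ge0$,
\[
 \PP\Big(\sup_{[0,S]}|B^H-W|>C\delta S(1+u)\Big)\le e^{-u^2}.
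\]
In particular, $X^H\to Z$ locally uniformly in probability.
\end{lemma}

\begin{proof}
An increment of $B^H-W$ over an interval of length $h$ has variance
\[
 h\Big[(h^{-\alpha}-1)^2+2h^{-\alpha}\Big(1-\frac{\gamma_H}{1-\alpha}\Big)\Big]\le C\delta^2(h^{1/2}+h^2).
\]
Dudley's bound on unit intervals gives $\EE\sup_{[0,S]}|B^H-W|\le C\delta S$, and Gaussian concentration gives the tail estimate. The last claim follows from Lemma \ref{lem:path}.
\end{proof}

Increments of $B^H$ over disjoint intervals are negatively correlated. By Slepian's inequality, for $t\ge0$, $h,u>0$ and $m\in\mathbb N$,
\begin{equation}\label{eq:Slepian}
 \PP\big(B^H(t+jh)-B^H(t+(j-1)h)\le uh^H,\ 1\le j\le m\big)\le\Phi(u)^m.
\end{equation}
Together with Lemma \ref{lem:path}, this gives
\begin{equation}\label{eq:taub}
 \PP(\tau_b>t)\le\Phi(b)^{\lfloor t\rfloor},\qquad 0<x_0<b.
\end{equation}

\section{Loss of memory}\label{sec:memory}

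Put
\[
 n:=\lceil\delta^{-1}\log^2\delta\rceil,\qquad T_*:=\delta^{-2},\qquad r_*:=e^{-20n}.
\]
Then $e^{-n}=o(e^{-A/\delta})$ for every fixed $A$, whereas $n\delta^{1/3}=O(\delta^{-3/4})$.

By \eqref{eq:MVN}, $B^H(t+h)-B^H(t)=V_t(h)+\mu_t(h)$, where
\begin{align*}
 V_t(h)&:=\gamma_H\int_t^{t+h}(t+h-s)^{-\alpha}\,dW(s),\\
 \mu_t(h)&:=\gamma_H\int_{-\infty}^t\big((t+h-s)^{-\alpha}-(t-s)^{-\alpha}\big)\,dW(s).
\end{align*}
Let $k_r(v):=(r/v)^\alpha/(r+v)$ for $r,v>0$. The substitution $u=r/(h-r)$ shows that
\[
 \frac{\sin\pi\alpha}{\pi}\int_0^h(h-r)^{-\alpha}k_r(v)\,dr=v^{-\alpha}-(v+h)^{-\alpha}.
\]
Hence, by the stochastic Fubini theorem,
\begin{equation}\label{eq:mu}
\begin{aligned}
 \mu_t(h)&=\gamma_H\int_0^h(h-r)^{-\alpha}m_t(r)\,dr,\\
 m_t(r)&:=-\frac{\sin\pi\alpha}{\pi}\int_{-\infty}^tk_r(t-s)\,dW(s).
\end{aligned}
\end{equation}
We define these Wiener integrals pathwise, integrating by parts against the increments of $W$. They are then jointly continuous in their arguments, and the identities above hold for all $t,h$ simultaneously. Put
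\[
 \Lambda_t:=\sup_{v>0}\frac{|W(t)-W(t-v)|}{v^{1/3}+v^{2/3}},\qquad
 \|m_t\|^2:=\int_{r_*}^{T_*}m_t(r)^2\,dr.
\]
The same integration by parts gives, for $0<r\le1$,
\begin{equation}\label{eq:pathm}
 |m_t(r)|\le C\Lambda_t r^{-2/3},\qquad |\mu_t'(r)|\le C\Lambda_t r^{-2/3-\alpha}.
\end{equation}

\begin{definition}
A time $t$ is called \emph{quiet} if $t\le T_*$, $\Lambda_t\le e^{2n}$ and $\|m_t\|\le\delta^{1/3}$. We denote by $\Omega_\delta$ the event that all $t\in[0,T_*]$ are quiet.
\end{definition}

For a stopping time $\theta$, the event that $\theta$ is quiet belongs to $\F_\theta$.

\begin{lemma}\label{lem:quiet}
$\PP(\Omega_\delta^c)\le Ce^{-n}$.
\end{lemma}

\begin{proof}
We have $\EE\sup_{t\le T_*}\Lambda_t\le CT_*$, so Markov's inequality handles the condition on $\Lambda_t$.

For fixed $t$, the function $m_t$ is the image of white noise under the operator from $L^2(0,\infty)$ to $L^2(r_*,T_*)$ with kernel $-\pi^{-1}\sin(\pi\alpha)k_r(v)$. Since $\|k_r\|_{L^2}^2\le C/r$, its squared Hilbert--Schmidt norm is at most $C\delta^2\log(T_*/r_*)\le C\delta^2n$. The kernel is homogeneous of degree $-1$. By Schur's test, the operator norm is at most
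\[
 \frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{v^{-\alpha-1/2}}{1+v}\,dv=\tan\pi\alpha\le C\delta.
\]
Gaussian concentration gives
\begin{equation}\label{eq:conc}
 \PP\big(\|m_t\|>C\delta\sqrt n\big)\le e^{-66n}.
\end{equation}

Since $k_r$ is positive and decreasing,
\[
 \EE(m_t(r)-m_s(r))^2\le2\int_0^{|t-s|}k_r(v)^2\,dv\le Cr^{-3/2}|t-s|^{1/2}.
\]
Thus $\EE\|m_t-m_s\|^2\le Ce^{10n}|t-s|^{1/2}$. By the equivalence of Gaussian moments and Kolmogorov's criterion, the $1/8$-H\"older constant of $t\mapsto m_t$ on $[0,T_*]$ has mean at most $CT_*e^{5n}$. It is therefore at most $e^{7n}$ outside an event of probability $e^{-n}$. Apply \eqref{eq:conc} on a grid of mesh $e^{-64n}$, which has at most $e^{65n}$ points. Outside an event of probability $2e^{-n}$, we obtain
\[
 \sup_{t\le T_*}\|m_t\|\le C\delta\sqrt n+e^{-n}\le\delta^{1/3}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:restart}
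Let $\theta$ be a stopping time. On the event that $\theta$ is quiet, the conditional law of $B^H(\theta+\cdot)-B^H(\theta)$ given $\F_\theta$ can be coupled with the law of $B^H$ so that, with probability at least $1-3\delta^{1/3}$, the difference of the two paths has variation at most $2e^{-2n}$ on $[0,T_*]$.
\end{proposition}

\begin{proof}
Let $g$ be the contribution of $r\le r_*$ to the integral for $\mu_\theta$ in \eqref{eq:mu}. On $[0,r_*]$ we have $g=\mu_\theta$. For $h\ge r_*\ge r$, the kernel $(h-r)^{-\alpha}$ decreases in $h$. Hence, by \eqref{eq:pathm},
\begin{align*}
 \operatorname{var}_{[0,\infty)}g&\le\int_0^{r_*}|\mu_\theta'(r)|\,dr+\gamma_H\int_0^{r_*}(r_*-r)^{-\alpha}|m_\theta(r)|\,dr\\
 &\le Ce^{2n}r_*^{1/4}\le e^{-2n}.
\end{align*}
The remaining part of the increment is
\[
 \gamma_H\int_0^h(h-r)^{-\alpha}\big(dW(\theta+r)+m_\theta(r)\mathbf 1_{\{r>r_*\}}\,dr\big).
\]
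By the strong Markov property of $W$ and the Cameron--Martin theorem, its conditional law on $[0,T_*]$ is within total variation distance $\|m_\theta\|\le\delta^{1/3}$ of the law of $V_0$. So the increment can be coupled with a copy of $V_0$ in such a way that their difference equals $g$ with probability at least $1-\delta^{1/3}$.

Taking $\theta=0$ and averaging over $\F_0$ gives such a coupling for $B^H$ itself, with an additional failure probability $Ce^{-n}$. It remains to glue the two couplings along $V_0$.
\end{proof}

\section{Probability of reaching zero}\label{sec:prob}

\subsection{An embedded random walk}

Fix $b>0$ and put $y_k:=be^{-k}$, $0\le k\le n$. The estimates of this subsection do not depend on $x_0$.

\begin{lemma}\label{lem:step}
Let $\theta$ be a stopping time and $1\le k\le n-1$. On the event that $\theta$ is quiet and $X^H(\theta)=y_k$, the conditional probability $p$, given $\F_\theta$, that $X^H(\theta+\cdot)$ reaches $y_{k-1}$ before $y_{k+1}$ satisfies
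\[
 \Big|\log\frac p{1-p}-(\nu y_k^\delta-1)\Big|\le C_1\delta^{1/3}.
\]
\end{lemma}

\begin{proof}
Put $\nu'=\nu y_k^\delta$ and $\widehat X(t)=y_k^{-1}X^H(\theta+y_k^{1/H}t)$. This process solves the problem with initial value $1$ and coefficient $\nu'/2$. Apply Proposition \ref{prop:restart}, self-similarity and Lemma \ref{lem:BW}. With conditional probability $1-O(\delta^{1/3})$, the noise of $\widehat X$ is within $Ce^{-n}+\delta^{1/3}$ of a Brownian motion on $[0,\delta^{-1/3}]$. By Lemma \ref{lem:path}, $\widehat X$ is then within $\varepsilon:=3\delta^{1/3}$ of a Bessel process $\widehat Z$ of dimension $1+\nu'$ started at $1$.

Since $\widehat Z(t)^2-(1+\nu')t$ is a martingale, $\widehat Z$ reaches $3$ in mean time at most $9$. It therefore does so before time $\delta^{-1/3}$ with probability $1-O(\delta^{1/3})$. Suppose that both events occur. If $\widehat Z$ reaches $e+\varepsilon$ before $e^{-1}+\varepsilon$, then $\widehat X$ leaves $(e^{-1},e)$ at the top. If $\widehat Z$ reaches $e^{-1}-\varepsilon$ before $e-\varepsilon$, then $\widehat X$ leaves at the bottom.

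The scale function of $\widehat Z$ has derivative $x^{-\nu'}$, and $\nu'$ is bounded. Hence $p=p'+O(\delta^{1/3})$, where
\[
 \frac{p'}{1-p'}=\frac{\int_{1/e}^1x^{-\nu'}dx}{\int_1^ex^{-\nu'}dx}=e^{\nu'-1}.
\]
As $p'$ is bounded away from $0$ and $1$, the claim follows.
\end{proof}

At the lowest level, the drift is too weak to replace the reflection.

\begin{lemma}\label{lem:deep}
There is $c_1>0$ with the following property. On the event that a stopping time $\theta$ is quiet and $X^H(\theta)=y_n$, with conditional probability at least $c_1$, the process $K^H$ grows by at least $y_n$ on $[\theta,\theta+y_n^{1/H}]$ while $X^H$ stays below $y_{n-1}$.
\end{lemma}

\begin{proof}
Put $a'=ay_n^\delta\le Ce^{-\log^2\delta}$, and let $(X,K)$ solve $\mathcal P(1,a',B^H)$. By Lemma \ref{lem:path}, $X(t)\ge\max_{s\le t}(B^H(t)-B^H(s))$. This maximum has the law of $t^H\max_{[0,1]}B^H$. By Lemma \ref{lem:pers},
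\[
 \EE\int_0^1\frac{a'\,dt}{X(t)}\le\frac{Ca'}\delta\to0.
\]
Since $B^H\to W$, the event
\[
 \sup_{t\le1}|B^H(t)+4t|<\frac14,\qquad\int_0^1\frac{a'\,dt}{X(t)}<\frac14
\]
has probability at least $2c_1$ for some $c_1>0$. On this event, $K(1)\ge15/4-1-1/4=5/2$. Writing the equation from the last zero before $t$, or from time $0$ if there is none, we also get $X(t)\le7/4$ for $t\le1$.

By Proposition \ref{prop:restart} and Remark \ref{rem:scale}, the rescaled process after $\theta$ can be coupled with $(X,K)$ so that, with probability $1-o(1)$, the two noises differ by a function of variation $O(e^{-n})$. Part 2) of Lemma \ref{lem:path} completes the proof.
\end{proof}

Let $\theta_0$ be a stopping time at which, if it is finite, $X^H\in\{y_1,\dots,y_n\}$. Let $\theta_{j+1}$ be the first time after $\theta_j$ at which $X^H$ takes a value in $\{y_0,\dots,y_n\}\setminus\{X^H(\theta_j)\}$. Define $S_j$ by $X^H(\theta_j)=y_{S_j}$, and stop when $S_j=0$. On $\{\theta_0<\infty\}$, these times are finite by \eqref{eq:Slepian}. The walk $S$ makes steps $\pm1$ and always moves from $n$ to $n-1$.

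We also use a modified walk $\widetilde S$. It follows $S$ up to the first index $j$ for which $\theta_j$ is not quiet. From then on it uses independent randomness: it moves from $k\in\{1,\dots,n-1\}$ to $k-1$ rather than $k+1$ with odds $\exp(\nu y_k^\delta-1)$, and from $n$ to $n-1$. Thus $\widetilde S$ obeys the estimate of Lemma \ref{lem:step} at every interior step. On $\Omega_\delta$, the two walks agree as long as $\theta_j\le T_*$. Put
\[
 \pi_j^\pm:=\exp\sum_{i=1}^j\big(\nu y_i^\delta-1\pm C_1\delta^{1/3}\big),\qquad
 \phi^\pm(k):=\sum_{j=0}^{k-1}\pi_j^\pm.
\]

\begin{lemma}\label{lem:walk}
Let $0\le l<k<n$. Whenever $\widetilde S$ is at $k$, the conditional probability that it reaches $n$ before $l$ lies in the interval
\[
 \left[\frac{\phi^+(k)-\phi^+(l)}{\phi^+(n)-\phi^+(l)},\ \frac{\phi^-(k)-\phi^-(l)}{\phi^-(n)-\phi^-(l)}\right].
\]
Moreover,
\begin{equation}\label{eq:phi}
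 \log\phi^\pm(n)=\frac I\delta+O(\delta^{-3/4}),\qquad
 \log\pi^\pm_{n-1}=\frac\nu\delta-n+O(\delta^{-3/4}).
\end{equation}
\end{lemma}

\begin{proof}
If the walk moves from $i$ to $i-1$ with probability $p$, the mean increment of $\phi^\pm$ is $(1-p)\pi_i^\pm-p\pi_{i-1}^\pm$. By Lemma \ref{lem:step}, $\phi^+(\widetilde S)$ is a submartingale and $\phi^-(\widetilde S)$ is a supermartingale until the walk reaches $l$ or $n$. Optional stopping gives the first claim.

Summing the geometric series gives $\log\pi_j^\pm=\Psi(j\delta)/\delta+O(1+n\delta^{1/3})$, uniformly in $j<n$. Now \eqref{eq:phi} follows from \eqref{eq:Psi}, since $n\delta\to\infty$ and $e^{-n\delta}/\delta\to0$.
\end{proof}

\subsection{Logarithmic asymptotics}

\begin{theorem}\label{th:prob}
Fix $x_0,a,\sigma,T>0$ and $b>x_0$. As $H\uparrow1/2$, each of the probabilities
\[
 \PP(\tau_0<\tau_b),\quad\PP(R^H(\tau_b)>0),\quad\PP(\tau_0\le T),\quad\PP(R^H(T)>0)
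\]
has the form $\exp(-I/\delta+O(\delta^{-3/4}))$.
\end{theorem}

\begin{proof}
\textbf{Step 1: a fixed level.} Let $A:=\{\tau_{y_n}<\tau_b\}$, and choose $k\ge1$ with $y_k\le x_0<y_{k-1}$. Since $X^H\to Z$, the probability of $\{\tau_{y_k}<\tau_b\}$ is bounded away from zero. On this event, start the walk at $\tau_{y_k}$. By Lemma \ref{lem:quiet} and \eqref{eq:taub},
\begin{equation}\label{eq:bad}
 \PP\big(\Omega_\delta^c\cup\{\tau_b>T_*\}\big)\le Ce^{-n},
\end{equation}
and outside this event $S=\widetilde S$. As $1\le\phi^\pm(k)\le C$, Lemma \ref{lem:walk} gives
\begin{equation}\label{eq:A}
 \log\PP(A)=-I/\delta+O(\delta^{-3/4}).
\end{equation}
We have $\{R^H(\tau_b)>0\}\subset\{\tau_0<\tau_b\}\subset A$. By Lemma \ref{lem:deep}, the smallest of these events has probability at least $c_1(\PP(A)-Ce^{-n})$. This proves the first two claims.

\textbf{Step 2: a fixed time, upper bound.} In the rest of the proof, take $b=ex_0$, so that $x_0=y_1$. Start a walk at time $0$, and a new one at each first return to $y_1$ after a visit to $b$. While $X^H$ descends from $b$ to $y_1$, the noise falls by at least $b-y_1$. Outside an event of probability $e^{-cn^2}$, the $1/3$-H\"older constant of $B^H$ on $[0,T]$ is at most $n$, and then at most $Cn^3$ walks start before $T$. On $\Omega_\delta\cap\{\tau_0\le T\}$, the modification of one of these walks reaches $n$. Hence
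\[
 \PP(R^H(T)>0)\le\PP(\tau_0\le T)\le\frac{Cn^3}{\phi^-(n)}+Ce^{-n},
\]
and \eqref{eq:phi} gives the upper bound.

\textbf{Step 3: a fixed time, lower bound.} Choose $k$ with $y_k\le\delta^{2/3}<y_{k-1}$. The density of $Z(T/2)$ is comparable to $y^\nu$ near zero, so $\PP(Z(T/2)\le y_k/2)\ge c\delta^{C}$. By Lemmas \ref{lem:path} and \ref{lem:BW}, we have $|X^H(T/2)-Z(T/2)|\le\delta^{3/4}$ outside an event of probability $\exp(-c\delta^{-1/2})$. Therefore $\PP(\tau_{y_k}\le T/2)\ge c\delta^C$.

Start the walk at $\tau_{y_k}$. The modified walk reaches $n$ before $k-1$ with conditional probability at least $\pi^+_{k-1}/\phi^+(n)$, and $\log\pi^+_{k-1}=O(|\log\delta|)$. Next, apply \eqref{eq:Slepian} with $h=y_{k-1}^{1/H}\le C\delta^{4/3}$ and $u=1$. Outside an event of probability $\exp(-c\delta^{-4/3})\le e^{-n}$, the process $X^H$ exceeds $y_{k-1}$ somewhere in $[T/2,3T/4]$. It follows that
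\[
 \PP\big(\tau_{y_n}\le3T/4,\ \tau_{y_n}\text{ is quiet}\big)\ge\frac{c\delta^C}{\phi^+(n)}-Ce^{-n}.
\]
Lemma \ref{lem:deep} and \eqref{eq:phi} give the required lower bound for $\PP(R^H(T)>0)$.
\end{proof}

\section{Size of the reflection term}\label{sec:size}

Fix $b>0$, and let $\xi_b$ denote $K^H(\tau_b)$ for the process started at $y_n=be^{-n}$. We first find the order of $\xi_b$ and then its limit law.

\begin{proposition}\label{prop:order}
There is $C$ such that, with probability tending to $1$,
\[
 \Big|\log\xi_b+\frac{\nu-I}\delta\Big|\le C\delta^{-3/4}.
\]
\end{proposition}

\begin{proof}
Start the walk at time $0$, and let $N$ be the number of its visits to $n$. After each visit, the conditional probability that $\widetilde S$ never returns to $n$ lies between $\pi^-_{n-1}/\phi^-(n)$ and $\pi^+_{n-1}/\phi^+(n)$. Compare with geometric variables and use \eqref{eq:phi} and \eqref{eq:bad}. With probability tending to $1$,
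\begin{equation}\label{eq:N}
 \Big|\log N-n+\frac{\nu-I}\delta\Big|\le C\delta^{-3/4}.
\end{equation}
The process $K^H$ grows only during the $N$ steps from $n$ to $n-1$.

\textbf{Step 1: lower bound.} Let $m$ be the integer part of the lower bound on $N$ given by \eqref{eq:N}; note that $m\to\infty$. Call the $i$-th visit to $n$ successful if $K^H$ grows by at least $y_n$ during the following step. Call it successful also if it does not take place or if its time is not quiet. By Lemma \ref{lem:deep}, each visit is successful with conditional probability at least $c_1$, given the earlier outcomes. With probability tending to $1$, at least $c_1m/2$ of the first $m$ visits are therefore successful. In view of \eqref{eq:bad} and \eqref{eq:N}, we get $\xi_b\ge c_1my_n/2$ with probability tending to $1$.

\textbf{Step 2: upper bound.} Put $h=y_n^{1/H}$. For each integer $1\le i\le T_*/h+1$, consider the following two events:
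\begin{itemize}
\item[1)] one of the $n^2$ consecutive increments of $B^H$ with step $h$ after time $ih$ exceeds $eh^H=y_{n-1}$;
\item[2)] the oscillation of $B^H$ on $[(i-1)h,(i+n^2)h]$ is at most $n^2y_n$.
\end{itemize}
Each fails with probability at most $Ce^{-cn^2}$. For 1) this is \eqref{eq:Slepian}. For 2) it follows from Gaussian concentration, since $((n^2+1)h)^H\le2ny_n$. There are at most $e^{Cn}$ values of $i$, so all these events occur with probability tending to $1$.

By 1), a step from $n$ that starts in $[(i-1)h,ih]$ ends by time $(i+n^2)h$. By 2) and Lemma \ref{lem:path}, it adds at most $n^2y_n$ to $K^H$. Thus $\xi_b\le n^2y_nN$ with probability tending to $1$, and \eqref{eq:N} completes the proof.
\end{proof}

\begin{lemma}\label{lem:renew}
There are numbers $\varepsilon_\delta\to0$ with the following property, for every starting point and every stopping time $\theta$. Let $\zeta$ be the increment of $K^H$ between $\theta$ and the next visit of $X^H$ to $b$. On the event that $\theta$ is quiet and $X^H(\theta)\le y_n$, the conditional law of $\zeta$ given $\F_\theta$ can be coupled with the law of $\xi_b$ so that $|\zeta-\xi_b|\le3y_n$ with probability at least $1-\varepsilon_\delta$.
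\end{lemma}

\begin{proof}
Use Proposition \ref{prop:restart} to couple the process after $\theta$ with a rough Bessel process started at $y_n$. By Lemma \ref{lem:path}, with probability at least $1-3\delta^{1/3}$ their reflection terms differ by at most $2(y_n+2e^{-2n})\le3y_n$ on $[0,T_*]$. By Lemma \ref{lem:BW}, both processes are also close in probability, locally uniformly, to one Bessel process $Z$ started at $0$.

Given $\varepsilon>0$, choose $T$ and $\eta$ so that, with probability at least $1-\varepsilon$, the process $Z$ reaches $b+\eta$ before $T$ and stays above $b/2$ between its first visits to $b-\eta$ and $b+\eta$. If both rough processes are uniformly close enough to $Z$ on $[0,T]$, then both first reach $b$ in this time interval, and both reflection terms are constant on it. Since $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

Define
\[
 q_H(b):=\inf\{u\ge0:\PP(\xi_b>u)\le e^{-1}\},\qquad\kappa_H(b):=q_H(b)/a.
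\]
These numbers do not depend on $x_0$. For general $\sigma$, they are rescaled together with $b$ and $R^H$.

\begin{theorem}\label{th:exp}
Fix $a,\sigma>0$ and $0<x_0<b$. As $H\uparrow1/2$,
\begin{equation}\label{eq:kappa}
 \log\kappa_H(b)=-\frac{\nu-I}\delta+O(\delta^{-3/4}),
\end{equation}
and, for every $u\ge0$,
\[
 \PP\big(R^H(\tau_b)>u\kappa_H(b)\,\big|\,\tau_0<\tau_b\big)\to e^{-u}.
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:order} gives \eqref{eq:kappa}. In particular, $y_n/q_H(b)\to0$.

\textbf{Step 1: the law of $\xi_b$.} Put $F_H(u)=\PP(\xi_b>u)$. For the process started at $y_n$, let $\theta=\inf\{t:K^H(t)>u\}$. Then $\{\theta<\tau_b\}=\{\xi_b>u\}$, and on this event $X^H(\theta)=0$ and $K^H(\theta)=u$. Lemma \ref{lem:renew} and \eqref{eq:bad} give, uniformly in $u,v>0$,
\[
 F_H(u)F_H(v+3y_n)-o(1)\le F_H(u+v)\le F_H(u)F_H(v-3y_n)+o(1).
\]
Let $G$ be a right-continuous subsequential limit of $F_H(q_H(b)\,\cdot)$, as provided by Helly's theorem. Then $G(u+v)=G(u)G(v)$ whenever $u$, $v$ and $u+v$ are continuity points, and hence for all $u,v>0$. Since $G$ is monotone, $G(u)=G(1)^u$. By the definition of $q_H(b)$, we have $G(1)\le e^{-1}$ and $G(u)\ge e^{-1}$ for $u<1$. So $G(u)=e^{-u}$, that is,
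\begin{equation}\label{eq:xi}
 \xi_b/q_H(b)\ \text{converges in law to a standard exponential variable.}
\end{equation}

\textbf{Step 2: conditioning.} Start the process at $x_0$, and let $A=\{\tau_{y_n}<\tau_b\}\in\F_{\tau_{y_n}}$. By \eqref{eq:bad} and \eqref{eq:A}, the conditional probability given $A$ that $\tau_{y_n}$ is quiet tends to $1$. Also, $K^H(\tau_{y_n})=0$ on $A$. By Lemma \ref{lem:renew} and \eqref{eq:xi}, the conditional law of $K^H(\tau_b)/q_H(b)$ given $A$ converges to the standard exponential law.

In particular, $\PP(K^H(\tau_b)>0\mid A)\to1$. Since $\{K^H(\tau_b)>0\}\subset\{\tau_0<\tau_b\}\subset A$, we may replace $A$ with $\{\tau_0<\tau_b\}$.
\end{proof}

\begin{remark}
The probability of reaching zero and the scale $\kappa_H(b)$ both change their form at $\nu=1$, that is, in dimension $2$. Their product does not: it equals $\exp(-\nu/\delta+O(\delta^{-3/4}))$ for every $\nu>0$. We do not identify the prefactors, and we do not claim that the exponent $3/4$ is optimal.
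\end{remark}

\section{Convergence to the local time}\label{sec:loc}

Let $\nu<1$. We normalize the local time $\ell$ of $Z$ at zero so that, on the local time scale, the excursions reaching a level $\eta$ form a Poisson process of rate $\eta^{\nu-1}$; see \cite[Chapters XI and XII]{RY}. Let $N_\eta(t)$ be the number of passages of $Z$ from $0$ to $\eta$ completed by time $t$. By the law of large numbers for the Poisson process,
\begin{equation}\label{eq:up}
 \eta^{1-\nu}N_\eta(t)\to\ell(t)\quad\text{a.s.},\qquad\eta\downarrow0.
\end{equation}

\begin{theorem}\label{th:loc}
Fix $x_0,a,\sigma>0$ with $\nu=2a/\sigma^2<1$. Let $B^H$ be given by \eqref{eq:MVN} and $Z$ by \eqref{eq:Z}, with the same $W$. Then, for every $T>0$,
\[
 \sup_{t\le T}\Big(|X^H(t)-Z(t)|+\Big|\frac{R^H(t)}{\kappa_H(1)}-\ell(t)\Big|\Big)\xrightarrow{\ \PP\ }0,\qquad H\uparrow\frac12,
\]
where $\log\kappa_H(1)=-\nu/\delta+O(\delta^{-3/4})$.
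\end{theorem}

\begin{proof}
The convergence of $X^H$ is part of Lemma \ref{lem:BW}. Fix $\eta\in(0,x_0)$ and put $t_0=0$. Let $s_j$ be the first time after $t_{j-1}$ at which $X^H=\eta e^{-n}$, and let $t_j$ be the first time after $s_j$ at which $X^H=\eta$. Define $t_j^Z$ in the same way for $Z$, with the levels $0$ and $\eta$.

\textbf{Step 1: $t_j\to t_j^Z$ in probability.} Suppose that this holds for $j-1$, and fix $k\ge1$. Let $s'$ be the first visit of $X^H$ to $\eta e^{-k}$ after $t_{j-1}$, and let $t'$ be its next visit to $\eta$. The process $Z$ is recurrent, and it crosses a positive level immediately after reaching it. Hence $s'$ and $t'$ converge in probability to the corresponding times for $Z$. The limit of $t'$ equals $t_j^Z$ outside an event of probability $e^{-k(1-\nu)}$.

On the other hand, $t'=t_j$ unless $X^H$ passes from $\eta e^{-k}$ to $\eta$ without visiting $\eta e^{-n}$. Apply Lemma \ref{lem:walk} with $b=\eta$ to the walk started at $s'$. Since $t'$ is bounded in probability, $S=\widetilde S$ with probability $1-o(1)$. The probability of such a passage is thus at most
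\[
 1-\frac{\phi^+(k)}{\phi^+(n)}+o(1)\le\sum_{i=k}^{n-1}\pi_i^++o(1)\le Ce^{-k(1-\nu)/2}+o(1).
\]
Letting $k\to\infty$ proves the claim.

\textbf{Step 2: a law of large numbers.} Put $\zeta_j=K^H(t_j)-K^H(t_{j-1})$, which equals $K^H(t_j)-K^H(s_j)$. By Step 1 and Lemma \ref{lem:quiet}, each $s_j$ is quiet with probability tending to $1$. Apply Lemma \ref{lem:renew} and \eqref{eq:xi} successively at $s_1,s_2,\dots$, with $b=\eta$. Any finite number of the variables $\zeta_j/q_H(\eta)$ then converge jointly in law to independent standard exponential variables.

Fix $t>0$. Since $\PP(Z(t)=\eta)=0$, Step 1 shows that, with probability tending to $1$,
\[
 \sum_{j\le N_\eta(t)}\zeta_j\le K^H(t)\le\sum_{j\le N_\eta(t)+1}\zeta_j.
\]
For fixed $L$, Kolmogorov's maximal inequality for sums of independent exponential variables gives
\[
 \limsup_{H\uparrow1/2}\PP\Big(\max_{m\le L\eta^{\nu-1}}\eta^{1-\nu}\Big|\sum_{j\le m}\frac{\zeta_j}{q_H(\eta)}-m\Big|>\varepsilon\Big)\le\frac{L\eta^{1-\nu}}{\varepsilon^2}.
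\]
Combining this with \eqref{eq:up} and taking $L$ large, we obtain
\[
 \lim_{\eta\downarrow0}\limsup_{H\uparrow1/2}\PP\Big(\Big|\frac{\eta^{1-\nu}K^H(t)}{q_H(\eta)}-\ell(t)\Big|>\varepsilon\Big)=0.
\]
Both $K^H$ and $\ell$ are non-decreasing, and $\ell$ is continuous. So the same holds for the supremum over any compact time interval. A diagonal choice of $\eta=\eta_H\to0$ gives deterministic $\lambda_H>0$ such that $K^H/\lambda_H\to\ell$ locally uniformly in probability.

\textbf{Step 3: the normalization.} Fix $b>x_0$, and let $\tau_b^Z$ be the first visit of $Z$ to $b$. By Step 2, $K^H(\tau_b)/\lambda_H\to\ell(\tau_b^Z)$ in probability. The law of the limit is a mixture, with positive weights, of an atom at zero and the exponential law with mean $b^{1-\nu}$.

By Theorem \ref{th:exp}, the law of $K^H(\tau_b)/q_H(b)$ is a mixture of an atom at zero and a law converging to the standard exponential one. Pass to a subsequence along which the weights converge and $q_H(b)/\lambda_H$ converges in $[0,\infty]$. Comparing the two limit laws shows that the limit of this ratio is $b^{1-\nu}$. Hence $\lambda_H\sim b^{\nu-1}q_H(b)$.

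The numbers $q_H(b)$ do not depend on $x_0$. Applying the last relation with a starting point below both $b$ and $1$ gives $b^{\nu-1}q_H(b)\sim q_H(1)$. Thus $\lambda_H\sim q_H(1)=a\kappa_H(1)$. The asymptotics of $\kappa_H(1)$ are given by \eqref{eq:kappa}.
\end{proof}

\appendix

\section{A uniform persistence bound}\label{app}

Let $M:=\max_{[0,1]}B^H$. Molchan \cite{Molchan} proved that $\PP(M\le x)=x^{1+\delta+o(1)}$ as $x\downarrow0$, and exact asymptotics for fixed $H$ are now known \cite{Monch,Sharp}. We need only an upper bound, but with a constant independent of $H$. Obtaining such bounds from differences of expected maxima is an idea used in \cite{AGP,Sharp}.

\begin{lemma}\label{lem:pers}
There is an absolute constant $C$ such that, for all $H\in[1/3,1/2)$ and $x>0$,
\[
 \PP(M\le x)\le Cx^{1+\delta},\qquad\EE[1/M]\le C/\delta.
\]
\end{lemma}

\begin{proof}
Let $B=B^H$ be two-sided and put $\xi=B(-1)$. For $t\ge0$, write $B(t)=B^\perp(t)+w(t)\xi$, where
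\[
 w(t)=\tfrac12\big(1+t^{2H}-(1+t)^{2H}\big)\in[0,\tfrac12]
\]
and $B^\perp$ is independent of $\xi$. Put
\[
 p_T(u)=\PP\Big(\max_{[0,T]}B\le u\Big),\qquad p_T^\perp(u)=\PP\Big(\max_{[0,T]}B^\perp\le u\Big).
\]
If $\max_{[0,T]}B^\perp\le u$ and $\xi\ge2u+2$, then $\xi\ge\max_{[0,T]}B+1$. Therefore
\begin{equation}\label{eq:app}
\begin{aligned}
 p_T^\perp(u)\,\PP(\xi\ge2u+2)&\le\EE\Big[\max_{[-1,T]}B-\max_{[0,T]}B\Big]\\
 &=\big((T+1)^H-T^H\big)\EE M\le CT^{H-1}.
\end{aligned}
\end{equation}
Here $\EE M$ is bounded by its value at $H=1/3$, by the Sudakov--Fernique inequality.

Considering the event $\{\xi\le0\}$ gives $p_T^\perp(u)\le2p_T(u)$. Also, $p_T(1)\le\EE p_T^\perp(1+|\xi|/2)$. Thus, for every $A>0$,
\[
 p_T(1)\le p_T^\perp(1+A/2)+2\,\EE\big[p_T(1+|\xi|/2);\,|\xi|>A\big].
\]
Fix $T_0$ and let $Q:=\sup_{0<T\le T_0}T^{1-H}p_T(1)<\infty$. By self-similarity, $p_T(u)\le Qu^{1+\delta}T^{H-1}$ for $u\ge1$ and $T\le T_0$. Since $\delta\le1$, \eqref{eq:app} gives
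\[
 Q\le C_A+2Q\,\EE\big[(1+|\xi|/2)^2;\,|\xi|>A\big],
\]
where $C_A$ depends only on $A$. For a large absolute constant $A$, this yields $Q\le2C_A$, whatever $T_0$ and $H$ are. Hence $\PP(M\le x)=p_{x^{-1/H}}(1)\le Cx^{1+\delta}$. Finally,
\[
 \EE[1/M]=\int_0^\infty\PP(M<x)\,x^{-2}\,dx\le\frac C\delta+1.\qedhere
\]
\end{proof}

\end{document}
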